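# Minimax Rates for Koopman Eigenvalues and Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the Koopman operator describes the time scales and coherent structures of a stochastic dynamical system, and kernel methods estimate it from data. The guarantees of Kostic, Lounici, Novelli and Pontil give eigenvalues a nonparametric rate, plus a rank-reduction bias that does not vanish with the sample size. We show that, under the same assumptions, every nonzero eigenvalue can be learned at rate $n^{-1/2}$ with no such bias. We also treat non-normal operators and eigenfunctions outside the hypothesis space. If the right and left eigenfunctions have regularities $s$ and $s'$, and the kernel has embedding exponent $\tau$, a jackknifed kernel ridge estimator has eigenvalue error $n^{-1/2}+(\ln n/n)^{(s+s')/(2\tau)}$. A lower bound matches this exactly when $s+s'>\tau$, and up to the logarithm otherwise. For eigenspaces, our upper and lower bounds match with no logarithmic loss.

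## 1 Introduction

The Koopman operator turns a nonlinear Markovian dynamics into a linear map on observables. Its eigenvalues give relaxation times and frequencies, and its eigenfunctions locate metastable states. Koopman operator regression [2] estimates both in a reproducing kernel Hilbert space (RKHS).

Kostic et al. [1] proved non-asymptotic spectral bounds in this framework for compact self-adjoint operators. They bound the eigenvalue error by a multiple of the operator norm error, so the eigenvalues inherit the rate for learning the whole operator. They leave open the non-normal case, and tight spectral rates in the misspecified case. Germain et al. [3] allow non-self-adjoint operators whose leading spectral part lies in the RKHS. They obtain a slower nonparametric rate, for a distance that combines eigenvalues and projectors.

Faster eigenvalue rates are known in neighbouring problems. Christensen [4] proves asymptotic normality and efficiency for a sieve estimator of a principal eigenvalue. Webber et al. [5] give a central limit theorem for a fixed dictionary. Chaubet and Divol [6] obtain minimax rates for weighted Laplace operators by higher-order debiasing. To our knowledge, the minimax spectral rates of kernel Koopman learning have not been determined.

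Several of our tools are borrowed. That eigenvalue errors are products of left and right approximation errors, and that a cluster should be averaged, goes back to Osborn [7]. Our jackknife weights are those of [8], analysed at fixed order for covariance functionals in [9]. Debiasing by U-statistics of growing order appears in [10, 11]. In our problem the effective dimension may be nearly $n$, and neither the whitened features nor the eigenfunctions have controlled fourth moments. The main new ingredients are a moment bound that holds in this situation, and the Markov chains used for the lower bounds.

**Contributions and Organization.** **i)** Under the assumptions of [1, Theorem 3], we remove the bias and improve the eigenvalue rate to $n^{-1/2}$ (Corollary 1). **ii)** We prove rates for non-normal and misspecified problems, allowing multiple and defective eigenvalues (Theorems 2 and 3). **iii)** We prove minimax lower bounds for eigenvalues and eigenspaces (Theorem 4).

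Section 2 defines the estimators and Section 3 summarizes the results. Sections 4 and 5 develop the deterministic and stochastic tools, and Section 6 states the rates. Complete proofs are in the appendices.

## 2 Background

**Dynamical Systems and Koopman Operator.** Let $(X,Y)\sim\rho$ be consecutive states of a stationary Markov chain on $\mathcal X$ with invariant law $\pi$. The Koopman operator $(Af)(x)=\mathbb E[f(Y)\mid X=x]$ is a contraction on the complex space $L^2_\pi$. As in [1], we observe $n$ independent pairs $(x_i,y_i)\sim\rho$. Inner products are linear in the second argument, and $(u\otimes v)h=\langle v,h\rangle u$.

**Koopman Operator Regression in RKHS.** Let $\mathcal H$ be the complexified separable RKHS of a real measurable kernel $k$, with feature map $\phi$. Let $S:\mathcal H\to L^2_\pi$ be the inclusion, which we always assume to have dense range. Put
$$C=S^*S=\mathbb E\,\phi(X)\otimes\phi(X),\qquad T=S^*AS=\mathbb E\,\phi(X)\otimes\phi(Y),\qquad L=SS^*.$$
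The space $[\mathcal H]_t=\operatorname{Im}L^{t/2}$ has norm $\|h\|_t=\|L^{-t/2}h\|$. Thus $[\mathcal H]_0=L^2_\pi$ and $[\mathcal H]_1=\operatorname{Im}S$. We write $Q_\gamma=L(L+\gamma)^{-1}$ and $Q_0=I$.

With $\widehat C,\widehat T$ the empirical versions of $C,T$, the kernel ridge regression (KRR) estimator is $\widehat G=(\widehat C+\gamma)^{-1}\widehat T$. It is the reduced rank regression (RRR) estimator of [1] without the rank constraint. Its nonzero eigenvalues are those of the matrix $([k(x_i,x_j)]+n\gamma I)^{-1}[k(y_i,x_j)]$.

**Two Spectral Estimators.** The target is named by a multiplicity $d$ and an open disc $\mathbb D\subset\mathbb C$ with boundary $\Gamma$ and $0\notin\overline{\mathbb D}$.

Suppose $\widehat G$ has exactly $d$ eigenvalues in $\mathbb D$, counted algebraically. Let $\widehat\mu$ be their mean, and let $\widehat{\mathcal F}$ be the image under $S$ of their spectral subspace. Otherwise let $\widehat\mu$ be the centre of $\mathbb D$ and $\widehat{\mathcal F}=\{0\}$.

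For the *jackknife estimator*, let $m=\lceil\ln n\rceil$ and form $2m$ disjoint blocks of $n_0=\lfloor n/2m\rfloor$ observations. For $\mathcal I\subset[2m]$, let $\widehat\mu_{\mathcal I}$ be $\widehat\mu$ computed on the blocks in $\mathcal I$, always with the same $\gamma$. Then $\widehat\mu^{\rm JK}$ is the projection onto $\overline{\mathbb D}$ of
$$\sum_{j=m+1}^{2m}w_j\binom{2m}{j}^{-1}\sum_{|\mathcal I|=j}\widehat\mu_{\mathcal I},\qquad w_j=\prod_{\substack{m<i\le 2m\\ i\ne j}}\frac{j}{j-i}.\tag{1}$$
This requires at most $4^m\le4n^{1.39}$ KRR fits.

## 3 The Problem and Main Result in a Nutshell

Our first three assumptions are standard [1, 12].

- **(BK)** *Boundedness.* $k(x,x)\le c_{\mathcal H}$ for $\pi$-almost every $x$.
- **(SD)** *Spectral decay.* $\lambda_j(C)\le b\,j^{-1/\beta}$ for some $\beta\in(0,1]$.
- **(KE)** *Embedding.* $\|h\|_{L^\infty}^2\le c_\tau\|h\|_\tau^2$ for some $\tau\in[\beta,1]$.

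Condition (BK) implies (KE) with $\tau=1$. The other two assumptions concern the target. The first is a quantitative form of strong stability [14].

- **(ST)** *Stability.* For all $\gamma\in[0,\gamma_0]$, the resolvent of $A_\gamma=Q_\gamma^{1/2}AQ_\gamma^{1/2}$ exists on $\Gamma$ with norm at most $K$, and the Riesz projector of $A_\gamma$ for $\mathbb D$ has rank $d$.

Let $P$ be this projector for $A_0=A$.

- **(ER)** *Eigenfunction regularity.* For some $s\in(0,2]$ and $s'\in[0,2]$, we have $\|Ph\|_s\le M\|h\|$ and $\|P^*h\|_{s'}\le M\|h\|$ for all $h$.

We estimate $\mu=\operatorname{tr}(AP)/d$ and $\mathcal F=\operatorname{Im}P$. If $\mathbb D$ contains a single eigenvalue, then $\mu$ is that eigenvalue and $\mathcal F$ is its generalized eigenspace. The loss $\sin\Theta(\widehat{\mathcal F},\mathcal F)$ is the operator norm distance between the orthogonal projectors. The case $s<1$ is misspecified, since the eigenfunctions need not lie in $\mathcal H$.

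The regularity condition of [1] is

- **(RC)** $TT^*\preceq a^2C^{1+\alpha}$ for some $\alpha\in(0,2]$.

Our assumptions cover that setting.

**Proposition 1.** *Assume (BK). Let $A$ be compact and let $\mu\in\mathbb D$ be the only point of its spectrum in $\overline{\mathbb D}$, with algebraic multiplicity $d$. Then (ST) holds. Under (RC), condition (ER) holds with $s'=0$ and*

- *$s=\alpha$, if $\alpha>1$ or $A$ has finite rank;*
- *every $s<1$, if $\alpha=1$.*

*If $A$ is normal, one can take $s'=s$.*

Define
$$\bar s=\frac{s+s'}2,\qquad \beta_t=\beta+(\tau-\beta)\Big(1-\frac t\tau\Big)_+,$$
so that $\beta_t=\beta$ for $t\ge\tau$. Let $\mathsf b_r=\sigma_{r+1}(AS)/\sigma_r(AS)$, a ratio of singular values that is positive whenever $\operatorname{rank}A>r$.

| | eigenvalue error | $\sin\Theta$ |
|---|---|---|
| Rank-$r$ RRR [1]: self-adjoint, $\alpha\ge1$ | $\mathsf b_r+n^{-\frac{\alpha}{2(\alpha+\beta)}}$ | $\mathsf b_r+n^{-\frac{\alpha}{2(\alpha+\beta)}}$ |
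| Corollary 1: same assumptions | $n^{-1/2}$ | $n^{-\frac{\alpha}{2(\alpha+\beta)}}$, times $n^\epsilon$ if $\alpha=1$ |
| Theorems 2 and 3: general case | $n^{-1/2}+(\ln n/n)^{\bar s/\tau}$ | $n^{-\frac{s}{2(s+\beta_s)}}$ |
| Theorem 4: lower bound | $n^{-1/2}+n^{-\bar s/\tau}$ | $n^{-\frac{s}{2(s+\beta_s)}}$ |

The top right entry is what the proof in [1] yields, and is stronger than the bound stated there. The lower bound in [1] concerns the operator norm error, so it does not conflict with the faster eigenvalue rate.

Let $\mathcal P$ be the class of laws $\rho$ satisfying (BK), (SD), (KE), (ST) and (ER) with given exponents, constants, $d$ and $\mathbb D$. Unless stated otherwise, $c,c_0,c_1$ and the constants in $\lesssim$ depend only on these data.

## 4 Approach

We expand the eigenvalue around its regularized population value. Write $Q=Q_\gamma$ and
$$W=S(C+\gamma)^{-1/2},\qquad B=W^*AW,\qquad \xi(x)=(C+\gamma)^{-1/2}\phi(x).$$
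Then $WW^*=Q$ and $(Wh)(x)=\langle\xi(x),h\rangle$. By polar decomposition, $B$ is unitarily equivalent to $A_\gamma\oplus0$. Under (ST), its resolvent is therefore bounded on $\Gamma$, and its Riesz projector $\Pi$ for $\mathbb D$ has rank $d$.

Fix an isometry $F:\mathbb C^d\to L^2_\pi$ with range $\mathcal F$. Put $G=P^*F$ and $\Lambda_0=F^*AF$. Then
$$P=FG^*,\qquad G^*F=I,\qquad AF=F\Lambda_0,\qquad G^*A=\Lambda_0G^*.$$

**Proposition 2.** *For $\gamma\le1/c$ there are $U,V:\mathbb C^d\to\mathcal H$ of norm $\lesssim1$ and a matrix $\Lambda$ with $\Pi=UV^*$, $V^*U=I$ and $BU=U\Lambda$. With $\lambda=\operatorname{tr}\Lambda/d$,*
$$|\lambda-\mu|\lesssim\gamma^{\bar s\wedge1},\qquad\|WU-F\|\lesssim\gamma^{s/2},\tag{2}$$
*and for $t\in[0,1]$,*
$$\|L^{-t/2}WU\|\lesssim\gamma^{-(t-s)_+/2},\qquad\|L^{-t/2}WV\|\lesssim\gamma^{-(t-s')_+/2}.\tag{3}$$
*For fixed $\rho$ and $\gamma\to0$, we have $\Lambda\to\Lambda_0$. Moreover, columnwise, $WU\to F$ in $[\mathcal H]_{s\wedge1}$ and $WV\to G$ in $[\mathcal H]_{s'\wedge1}$.*

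For a pair $\Delta=(\Delta_0,\Delta_1)$ of trace class operators, let $B_\Delta=(I+\Delta_0)^{-1}(B+\Delta_1)$. The norm of a pair is the larger of the two operator norms.

**Theorem 1.** *For $\gamma\le1/c$ there are symmetric $k$-linear forms $\Psi_k$ on such pairs, of norm at most $c_1^k$, with the following property. If $c_1\|\Delta\|\le1/2$, then $B_\Delta$ has exactly $d$ eigenvalues in $\mathbb D$, and their mean is*
$$\lambda+\sum_{k\ge1}\Psi_k(\Delta,\dots,\Delta).\tag{4}$$
*The terms with $k\ge2$ sum to $O(\|V^*\Delta\|\,\|\Delta U\|)$. The Riesz projector $\Pi_\Delta$ of $B_\Delta$ satisfies $\|\Pi_\Delta U-U\|\lesssim\|\Delta U\|$.*

Both results are proved in Appendix B. To apply them, let $Z_i$ be the centred version of
$$\widetilde Z_i=\big(\xi(x_i)\otimes\xi(x_i),\ \xi(x_i)\otimes\xi(y_i)\big).$$
If $\Delta$ is the average of the $Z_i$ over a sample, the KRR estimator on that sample satisfies
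$$(C+\gamma)^{1/2}\,\widehat G\,(C+\gamma)^{-1/2}=B_\Delta.\tag{5}$$

## 5 Controlling the Stochastic Error

A single $Z_i$ can have squared norm of order $\gamma^{-2\tau}$. Nevertheless, each additional argument of $\Psi_k$ costs only a factor $\gamma^{-\tau}$ in second moment. Put
$$\sigma=\gamma^{-(\tau/2-\bar s)_+}.$$

**Proposition 3.** *For $\gamma\le1/c$ and every $k\ge1$,*
$$\mathbb E|\Psi_k(Z_1,\dots,Z_k)|^2\le c^k\sigma^2\gamma^{-\tau(k-1)}.\tag{6}$$
*The average $\Delta$ of $Z_1,\dots,Z_n$ satisfies*
$$\mathbb E\|\Delta U\|^2\lesssim\gamma^{-\beta_s}/n,\qquad\mathbb E\|V^*\Delta\|^2\lesssim\gamma^{-\beta_{s'}}/n.\tag{7}$$

Bound (6) requires independent arguments, whereas (4) repeats observations. The jackknife removes the repetitions exactly. Let $\bar Z_b$ be the average of the $Z_i$ over block $b$, and let $\Delta_{\mathcal I}=|\mathcal I|^{-1}\sum_{b\in\mathcal I}\bar Z_b$.

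**Proposition 4.** *We have $\sum_jw_j=1$ and $\sum_j|w_j|\le(4e)^m$. For $1\le k\le m$,*
$$\sum_jw_j\binom{2m}j^{-1}\sum_{|\mathcal I|=j}\Psi_k(\Delta_{\mathcal I},\dots,\Delta_{\mathcal I})=\binom{2m}k^{-1}\sum_{b_1<\dots<b_k}\Psi_k(\bar Z_{b_1},\dots,\bar Z_{b_k})=:\mathcal U_k.$$

The proofs are in Appendix C.

## 6 Spectral Learning Rates

For $n\ge2$, call $\gamma$ *admissible* if $\gamma\le1/c_0$ and $n\gamma^\tau\ge c_0\ln n$, where $c_0$ is a sufficiently large constant. We begin with plain KRR.

**Theorem 2.** *For every $\rho\in\mathcal P$ and admissible $\gamma$,*
$$\mathbb E\sin^2\Theta(\widehat{\mathcal F},\mathcal F)\lesssim\gamma^s+\frac{\gamma^{-\beta_s}}n,\qquad \mathbb E|\widehat\mu-\mu|\lesssim\gamma^{\bar s\wedge1}+\frac\sigma{\sqrt n}+\frac{\gamma^{-(\beta_s+\beta_{s'})/2}}n.$$
*For large $n$, the choice $\gamma=n^{-1/(s+\beta_s)}$ is admissible and gives $\mathbb E\sin^2\Theta\lesssim n^{-s/(s+\beta_s)}$.*

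Our main result removes the last term of the eigenvalue bound.

**Theorem 3.** *For every $\rho\in\mathcal P$ and admissible $\gamma$,*
$$\big(\mathbb E|\widehat\mu^{\rm JK}-\mu|^2\big)^{1/2}\lesssim\gamma^{\bar s\wedge1}+\frac\sigma{\sqrt n}.$$
*In particular, for large $n$, the choice $\gamma=(c_0\ln n/n)^{1/\tau}$ gives*
$$\sup_{\rho\in\mathcal P}\big(\mathbb E|\widehat\mu^{\rm JK}-\mu|^2\big)^{1/2}\lesssim n^{-1/2}+\Big(\frac{\ln n}n\Big)^{\frac{s+s'}{2\tau}}.\tag{8}$$
*If $s+s'>\tau$, then for this $\gamma$ and each fixed $\rho$,*
$$\sqrt n\,(\widehat\mu^{\rm JK}-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i,y_i)+o_{\mathbb P}(1),\qquad\psi(x,y)=\frac1d\sum_{l=1}^d\overline{g_l(x)}\,\big(f_l(y)-Af_l(x)\big),$$
*where $f_l,g_l$ are the columns of $F,G$. The function $\psi$ is centred and square integrable, so the estimator is asymptotically normal.*

*Proof Sketch.* With high probability, (4) holds on all subsamples at once. By Proposition 4, the statistic (1) is then $\lambda+\sum_{k\le m}\mathcal U_k$ up to an error $1/n$. The $\mathcal U_k$ are orthogonal, and (6) makes their variances summable to $O(\sigma^2/n)$. The bias is bounded by (2). Appendix D gives the full proofs of Theorems 2 and 3. ∎

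For $d=1$, $\psi$ has the form of the influence function found in [4]. We now specialize to the setting of [1].

**Corollary 1.** *Let $A$ be compact and self-adjoint, and assume (BK), (SD) and (RC) with $\alpha\in[1,2]$. Let $\mu$ be any nonzero eigenvalue, with $\mathbb D$ and $d$ as in Proposition 1. With $\gamma$ chosen as in Theorems 3 and 2 respectively,*
$$\mathbb E|\widehat\mu^{\rm JK}-\mu|^2=O(n^{-1}),\qquad\mathbb E\sin^2\Theta(\widehat{\mathcal F},\mathcal F)=O\big(n^{-\frac\alpha{\alpha+\beta}+\epsilon}\big).$$
*Here $\epsilon=0$ if $\alpha>1$ or $A$ has finite rank, and $\epsilon>0$ is arbitrary otherwise. The constants may depend on the system, $\mu$ and $\epsilon$.*

*If $\alpha>1$, plain KRR with $\gamma=n^{-1/2}$ already gives $\mathbb E|\widehat\mu-\mu|=O(n^{-1/2})$. Also, if $\alpha>1$, the two displayed bounds hold without self-adjointness.*

*Proof.* Take $\tau=1$ and apply Proposition 1. In each case we may choose $s+s'>1$. We have $\beta_s=\beta$ for $s\ge1$, and $\beta_s\to\beta$ as $s\uparrow1$. Theorems 2 and 3 give the claims. ∎

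The next result, proved in Appendix E, shows that the exponents cannot be improved under our assumptions.

**Theorem 4.** *There is a bounded kernel on a countable space with the following property. For all $0<\beta\le\tau\le1$ and $s,s'\in(0,2]$, the constants and the disc defining $\mathcal P$ can be chosen, with $d=1$, so that for large $n$*
$$\inf_{\widetilde\mu}\sup_{\rho\in\mathcal P}\mathbb E|\widetilde\mu-\mu|\gtrsim n^{-1/2}+n^{-\frac{s+s'}{2\tau}},\qquad\inf_{\widetilde{\mathcal F}}\sup_{\rho\in\mathcal P}\mathbb E\sin^2\Theta(\widetilde{\mathcal F},\mathcal F)\gtrsim n^{-\frac s{s+\beta_s}}.$$
*The infima are over all estimators. The bounds already hold over finite-state chains, which can be taken reversible when $s=s'$.*

*Proof Sketch.* A path of increasingly rare states carries the eigenfunctions out to a state of mass about $1/n$. Changing the dynamics there moves the eigenvalue by $n^{-\bar s/\tau}$ and cannot be detected reliably. For eigenspaces, we attach many rare leaves with unknown signs to the end of the path. ∎

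**Example 1 (Sobolev kernels).** On a $p$-dimensional torus, let $\pi$ have a density bounded above and away from zero, and let $\mathcal H=H^\kappa$ with $\kappa>p/2$. Then $\beta=p/(2\kappa)$, every $\tau\in(\beta,1]$ is allowed, and $[\mathcal H]_t=H^{t\kappa}$ for $t\le1$ [12]. For a compact self-adjoint $A$, Theorem 3 gives the rate $n^{-1/2}$ once the eigenfunctions have more than $p/4$ derivatives in $L^2$. The bound for plain KRR needs at least $p/2$.

**Remark 1 (Why misspecification is measured by (ER)).** The chains in the eigenvalue lower bound satisfy (RC) with $\alpha=1$, with a constant independent of $n$, however small $s=s'$ is. So (RC) with $\alpha\le1$ cannot give a uniform rate with a positive exponent depending only on $\alpha,\beta,\tau$, even under (ST). In particular, the dependence on the system in Corollary 1 is unavoidable at $\alpha=1$.

**Remark 2 (High probability).** Split the data into $\lceil8\ln\delta^{-1}\rceil$ groups and take the medians of the real and imaginary parts of the group estimates. By the Chebyshev and Hoeffding inequalities, the bound (8), with $n$ replaced by the group size, holds with probability $1-\delta$. For $s+s'>\tau$ it is of order $\sqrt{\ln(e/\delta)/n}$.

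**Choosing $\gamma$ and $\mathbb D$.** The choice $\gamma=(\ln^2n/n)^{1/\tau}$ is admissible for large $n$ and retains the rate $n^{-1/2}$ when $s+s'>\tau$. It requires no knowledge of $s,s',\beta$ or $c_0$.

The disc only labels the target. Suppose $A$ is compact and self-adjoint, and $\mu>0$ occupies positions $i,\dots,i+d-1$ in decreasing order. For large $c_0$ and $n$, every $B_\Delta$ on the event used in Appendix D is close in norm to a unitary copy of $A\oplus0$. Selecting those positions by real part then picks out the same eigenvalues as the disc. The final projection can be onto $[-1,1]$.

## 7 Conclusion

Koopman eigenvalues can be learned much faster than the operator itself. The parametric rate is attained when the left and right regularities sum to more than the embedding exponent, and it is unattainable in general when they sum to less. Neither normality nor low rank is needed.

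For $s+s'\le\tau$, our eigenvalue bounds differ by a factor $(\ln n)^{\bar s/\tau}\le\sqrt{\ln n}$, which we have not removed. The lower bounds use a particular kernel and suitable constants, so additional structure may permit faster rates. We have treated independent pairs only.

# Supplementary Material

Appendix A collects basic estimates and proves Proposition 1. Appendices B and C prove the results of Sections 4 and 5. Appendices D and E prove the upper and lower bounds.

## A Background and Assumptions

Let $\gamma\le1$. For $t\in[0,1]$ and $r\in[0,2]$, the spectral theorem gives
$$\|(I-Q)L^r\|\lesssim\gamma^{r\wedge1},\qquad\|Wh\|_t\le\gamma^{-t/2}\|h\|,\qquad\|Qh\|_t\lesssim\gamma^{-(t-r)_+/2}\|h\|_r.\tag{9}$$
We also have
$$\|\xi(X)\|^2\le c_\tau\gamma^{-\tau}\ \text{a.s.},\qquad\mathbb E\|\xi(X)\|^2=\operatorname{tr}Q\lesssim\gamma^{-\beta},\qquad\mathbb E|\langle\xi(X),h\rangle|^2\le\|h\|^2.\tag{10}$$
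The first bound follows from (KE) and (9), applied to a countable dense set of $h$. The second follows from (SD) by comparison with an integral if $\beta<1$, and from (BK) if $\beta=1$. The third is $\|W\|\le1$. All three also hold with $Y$ in place of $X$.

Complex interpolation between $[\mathcal H]_0=L^2_\pi$ and $[\mathcal H]_\tau\subset L^\infty_\pi$ gives
$$\|h\|_{L^{p(t)}}\lesssim\|h\|_t,\qquad\frac2{p(t)}=1-\frac t\tau,\qquad0\le t\le\tau.\tag{11}$$
Such embeddings were used for misspecified regression in [13].

*Proof of Proposition 1.* As $\gamma\to0$, $Q_\gamma^{1/2}\to I$ strongly. Since $A$ is compact, $\|A_\gamma-A\|\to0$, which gives (ST).

Condition (RC) reads $S^*ALA^*S\preceq a^2S^*L^\alpha S$. By density this is $ALA^*\preceq a^2L^\alpha$. By Douglas' factorization lemma, it is equivalent to
$$\|Ah\|_\alpha\le a\|h\|_1\quad\text{for all }h\in[\mathcal H]_1.\tag{12}$$
As $\mathcal F$ is finite dimensional, it suffices to prove $\mathcal F\subset[\mathcal H]_s$. If $A$ has finite rank, density gives $\mathcal F\subset\operatorname{Im}A=A[\mathcal H]_1\subset[\mathcal H]_\alpha$.

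Now let $\alpha\ge1$, so that $A$ has norm at most some $a_1\ge1$ on $[\mathcal H]_1$. Fix $t<1$. Choose $\epsilon\in(0,|\mu|)$, not the modulus of an eigenvalue, such that $2\epsilon^{1-t}a_1^t<|\mu|$. Let $P_\epsilon$ be the finite-rank Riesz projector for $\{|z|>\epsilon\}$. Then $\|A^j(I-P_\epsilon)\|=O(\epsilon^j)$.

By density, there is a linear map $\iota:\mathcal F\to[\mathcal H]_1$ with $P_\epsilon\iota f=f$. For $f\in\mathcal F$ set $h_j=A^j\iota(A|_{\mathcal F})^{-j}f$. Then $P_\epsilon h_j=f$. Since $\|(A|_{\mathcal F})^{-j}\|=O((2/|\mu|)^j)$,
$$\|h_j-f\|=O\big((2\epsilon/|\mu|)^j\big),\qquad\|h_j\|_1=O\big((2a_1/|\mu|)^j\big).$$
The inequality $\|h\|_t\le\|h\|^{1-t}\|h\|_1^t$ shows that $\sum_j\|h_{j+1}-h_j\|_t<\infty$. Hence $f\in[\mathcal H]_t$.

If $\alpha>1$, interpolate (12) with boundedness on $L^2_\pi$. This shows that $A$ maps $[\mathcal H]_{1/\alpha}$ into $[\mathcal H]_1$, so $\mathcal F=A^2\mathcal F\subset[\mathcal H]_\alpha$. Finally, $P=P^*$ when $A$ is normal. ∎

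## B Approach

*Proof of Proposition 2.* Put $D=(I-\Pi)W^*F$ and $D'=(I-\Pi^*)W^*G$. Since $W^*A-BW^*=W^*A(I-Q)$, for $z\in\Gamma$ we have
$$W^*(z-A)^{-1}F-(z-B)^{-1}W^*F=(z-B)^{-1}W^*A(I-Q)F(z-\Lambda_0)^{-1}.$$
Integrate over $\Gamma$, and repeat the argument for the adjoints. With (ER) and (9), this gives
$$\|D\|\lesssim\|(I-Q)F\|\lesssim\gamma^{s/2},\qquad\|D'\|\lesssim\|(I-Q)G\|\lesssim\gamma^{s'/2}.\tag{13}$$

Let $U=\Pi W^*F$, $V_0=\Pi^*W^*G$ and $\Xi=G^*(I-Q)F$. By (ER) and (9), $\|\Xi\|\lesssim\gamma^{\bar s\wedge1}$. Direct expansion gives
$$V_0^*U=G^*QF-D'^*D=I-\Xi-D'^*D,$$
$$V_0^*BU=G^*QAQF-D'^*BD=\Lambda_0-\Xi\Lambda_0-\Lambda_0\Xi+G^*(I-Q)A(I-Q)F-D'^*BD.$$
These matrices differ from $I$ and $\Lambda_0$ by $O(\gamma^{\bar s\wedge1})$. For small $\gamma$, define $V^*=(V_0^*U)^{-1}V_0^*$ and $\Lambda=V^*BU$. Then $V^*U=I$. As $\Pi$ has rank $d$, it follows that $\Pi=UV^*$ and $BU=U\Lambda$. Moreover $\|\Lambda-\Lambda_0\|\lesssim\gamma^{\bar s\wedge1}$.

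The remaining bounds follow from (9), (13) and
$$WU=QF-WD,\qquad WV_0=QG-WD'.$$
For the last statement, let $t=s\wedge1$. Then
$$\|L^{-t/2}(WU-F)\|\lesssim\|(I-Q)L^{-t/2}F\|+\|\gamma^{-t/2}(I-Q)L^{t/2}\,L^{-t/2}F\|.$$
Both $I-Q$ and $\gamma^{-t/2}(I-Q)L^{t/2}$ are contractions tending strongly to zero. Since $L^{-t/2}F$ has finite rank, the right side tends to zero. The argument for $WV$ is the same. ∎

*Proof of Theorem 1.* The function $R(z)=(z-B)^{-1}(I-\Pi)$ extends holomorphically to a neighbourhood of $\overline{\mathbb D}$. By the maximum principle, $\|R\|\lesssim1$ on $\overline{\mathbb D}$. On $\Gamma$,
$$(z-B)^{-1}=R(z)+U(z-\Lambda)^{-1}V^*,\qquad\|(z-\Lambda)^{-1}\|\lesssim1.$$
Write $\Delta(z)=\Delta_1-z\Delta_0$. For pairs $\Delta^1,\dots,\Delta^k$ define the $d\times d$ matrix
$$\Phi_k(z)=(z-\Lambda)^{-1}V^*\Delta^1(z)R(z)\Delta^2(z)\cdots R(z)\Delta^k(z)U.$$
Let $\Psi_k$ be the symmetrization of
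$$\sum_{l=1}^k\ \sum_{\substack{k_1+\dots+k_l=k\\k_i\ge1}}\frac1{2\pi i\,l\,d}\oint_\Gamma\operatorname{tr}\big[\Phi_{k_1}(z)\cdots\Phi_{k_l}(z)\big]\,dz,\tag{14}$$
where the $k$ arguments are assigned consecutively to the factors. There are $2^{k-1}$ terms, so $\|\Psi_k\|\le c^k$.

Now take all arguments equal to $\Delta$, with $c_1\|\Delta\|\le1/2$ and $c_1$ large. Then $\|R(z)\Delta(z)\|\le1/2$ on $\overline{\mathbb D}$. Also,
$$\Phi(z):=\sum_{k\ge1}\Phi_k(z)=(z-\Lambda)^{-1}V^*\Delta(z)\big(I-R(z)\Delta(z)\big)^{-1}U$$
has norm at most $1/2$ on $\Gamma$.

The operator $B$ is trace class because $W$ is Hilbert–Schmidt. We use three properties of Fredholm determinants [15, Chapter 3]: they are multiplicative; $\det(I-MN)=\det(I-NM)$; and the zeros of $\det(I-B/z)$ are the nonzero eigenvalues of $B$ with algebraic multiplicity. From $z-B_\Delta=(I+\Delta_0)^{-1}(z-B-\Delta(z))$ we obtain
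$$\frac{\det(I-B_\Delta/z)}{\det(I-B/z)}=\frac{\det(I-R(z)\Delta(z))}{\det(I+\Delta_0)}\,\det(I_d-\Phi(z)).$$
The first factor on the right is holomorphic and has no zero on $\overline{\mathbb D}$. The second has the single-valued logarithm $\varphi=-\sum_l\operatorname{tr}\Phi^l/l$ near $\Gamma$. By the argument principle, $B_\Delta$ and $B$ have the same number of eigenvalues in $\mathbb D$, and the two sums of eigenvalues differ by
$$\frac1{2\pi i}\oint_\Gamma z\varphi'(z)\,dz=-\frac1{2\pi i}\oint_\Gamma\varphi(z)\,dz.$$
Grouping this absolutely convergent series by degree gives (4).

For $k\ge2$, each product in (14) contains $V^*\Delta(z)$ and, at a different occurrence of $\Delta$, the factor $\Delta(z)U$. Hence
$$|\Psi_k(\Delta,\dots,\Delta)|\le c_1^k\|\Delta\|^{k-2}\|V^*\Delta\|\,\|\Delta U\|,$$
and summing over $k\ge2$ gives the second claim.

Finally, $\|B_\Delta-B\|\lesssim\|\Delta\|$, so the resolvent of $B_\Delta$ is bounded on $\Gamma$. The last claim follows from the resolvent identity in the form
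$$\Pi_\Delta U-U=\frac1{2\pi i}\oint_\Gamma(z-B_\Delta)^{-1}(I+\Delta_0)^{-1}(\Delta_1U-\Delta_0U\Lambda)(z-\Lambda)^{-1}dz.\qquad∎$$

## C Controlling the Stochastic Error

*Proof of Proposition 3.* Let $u,v$ be columns of $U,V$. Put $t=s\wedge\tau$, $p=p(t)$ and $q=p(\tau-t)$, so that $2/p+2/q=1$. By (3) and (11),
$$\|Wu\|_{L^p}\lesssim1,\qquad\|Wv\|_{L^q}\lesssim\gamma^{-(\tau-s-s')_+/2}=\sigma.\tag{15}$$

Fix $z\in\Gamma$, write $R=R(z)$, and consider $\langle v,Z_1(z)R\cdots RZ_k(z)u\rangle$. Centring in one variable is an orthogonal projection in $L^2(\rho^{\otimes k})$. Replacing each $Z_i$ by $\widetilde Z_i$ therefore cannot decrease the second moment.

For $\omega=(x,y)$ put $\zeta(\omega)=\xi(y)-\bar z\xi(x)$, so that $\widetilde Z_i(z)=\xi(x_i)\otimes\zeta(\omega_i)$. The uncentred expression has squared modulus
$$|Wv(x_1)|^2\,\prod_{i<k}\mathcal K(\omega_i,\omega_{i+1})\,\chi(\omega_k),$$
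where
$$\mathcal K(\omega,\omega')=|\langle\zeta(\omega),R\xi(x')\rangle|^2,\qquad\chi(\omega)=|Wu(y)-zWu(x)|^2.$$
By (10), almost everywhere,
$$\int\mathcal K(\omega,\omega')\,d\rho(\omega')\le\|R^*\zeta(\omega)\|^2\le c\gamma^{-\tau},\qquad\int\mathcal K(\omega,\omega')\,d\rho(\omega)\le(1+|z|)^2\|R\xi(x')\|^2\le c\gamma^{-\tau}.$$
By Schur's test, the integral operator $\mathcal K$ has norm at most $c\gamma^{-\tau}$ on every $L^r(\rho)$, $1\le r\le\infty$. Hölder's inequality and (15) bound the second moment by
$$\|Wv\|_{L^q}^2\,\|\mathcal K^{k-1}\chi\|_{L^{p/2}}\le c^k\sigma^2\gamma^{-\tau(k-1)}.$$
Summing over the entries gives the same bound, with a larger $c$, for $\mathbb E\|\Phi_k(z)\|^2$.

The $l$ factors of a product in (14) are independent. Its second moment is therefore at most $c^k\sigma^{2l}\gamma^{-\tau(k-l)}$. Since $\sigma^2\le\gamma^{-\tau}$, this is at most $c^k\sigma^2\gamma^{-\tau(k-1)}$. Minkowski's inequality, applied to the contour integral, the $2^{k-1}$ terms and the average over permutations, proves (6).

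For (7), let $X'$ be either $X$ or $Y$. Hölder's inequality, (10) and (15) give
$$\mathbb E\|\xi(X)\|^2|Wu(X')|^2\le\big\|\,\|\xi\|^2\big\|_{L^{\tau/t}}\|Wu\|_{L^p}^2\lesssim(\gamma^{-\beta})^{t/\tau}(\gamma^{-\tau})^{1-t/\tau}=\gamma^{-\beta_s}.$$
Variances of independent Hilbert space valued variables add, which proves the first bound. The second follows in the same way with $v$ and $t=s'\wedge\tau$, reading $\tau/0=\infty$. ∎

*Proof of Proposition 4.* The $w_j$ are the Lagrange weights for evaluation at $0$ from the $m$ nodes $1/j$. So $\sum_jw_j\,\mathsf p(1/j)=\mathsf p(0)$ for every polynomial $\mathsf p$ of degree less than $m$. In particular $\sum_j w_j=1$. Also
$$\sum_j|w_j|=\sum_j\frac{j^{m-1}}{(j-m-1)!\,(2m-j)!}\le\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m.$$

Write $(j)_r=j(j-1)\cdots(j-r+1)$ and expand by multilinearity. In the average over $|\mathcal I|=j$, a tuple $(b_1,\dots,b_k)$ with $r$ distinct entries has coefficient
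$$\frac{(j)_r}{j^k(2m)_r}=\frac{j^{-(k-r)}}{(2m)_r}\prod_{i=1}^{r-1}\Big(1-\frac ij\Big).$$
This is a polynomial in $1/j$ of degree $k-1<m$. Its value at $0$ is $1/(2m)_k$ if $r=k$, and zero otherwise. ∎

## D Spectral Learning Rates

We use the following consequence of Minsker's inequality [16], stated in [1, Appendix D.3.1]. Let $\Delta$ be an average of $n'$ independent copies of $Z_1$. For each $i\in\{0,1\}$, with probability at least $1-\delta$,
$$\|\Delta_i\|\le\frac{4c_\tau\mathcal L}{3n'\gamma^\tau}+\sqrt{\frac{2c_\tau\mathcal L}{n'\gamma^\tau}},\qquad\mathcal L=\ln\frac{4\operatorname{tr}Q}{\delta\|Q\|}.$$
Here $\operatorname{tr}Q\le c_\tau\gamma^{-\tau}\lesssim n$ and $\|Q\|\ge\|B\|\ge\operatorname{dist}(0,\mathbb D)$. So $\mathcal L\lesssim\ln n$ for $\delta=n^{-3}$.

Admissibility forces $n$ to be large. Hence $2mn_0\ge n/2$, and each subsample in (1) has at least $n/4$ points. Let $\Omega$ be the event that
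$$c_1\|\Delta\|\le(4e^2)^{-1}$$
for the full sample and for every subsample in (1). For large $c_0$, a union bound gives $\mathbb P(\Omega^c)\le2(4^m+1)n^{-3}\lesssim1/n$. All our losses are bounded, so $\Omega^c$ contributes $O(1/n)$ to their expectations.

*Proof of Theorem 2.* On $\Omega$, (5) and Theorem 1 give $\widehat{\mathcal F}=W\operatorname{Im}\Pi_\Delta$. This space has dimension at most $d$, so
$$\sin\Theta(\widehat{\mathcal F},\mathcal F)=\sup_{f\in\mathcal F,\ \|f\|=1}\operatorname{dist}(f,\widehat{\mathcal F})\le\|F-W\Pi_\Delta U\|\lesssim\gamma^{s/2}+\|\Delta U\|.$$
Also on $\Omega$,
$$|\widehat\mu-\mu|\lesssim\gamma^{\bar s\wedge1}+|\Psi_1(\Delta)|+\|V^*\Delta\|\,\|\Delta U\|.$$
Take expectations using (6) with $k=1$, (7) and Cauchy–Schwarz.

The stated $\gamma$ is admissible for large $n$ because $s+\beta_s>\tau$. Indeed, $s+\beta_s$ equals $s+\beta$ if $s\ge\tau$, and $\tau+\beta s/\tau$ otherwise. ∎

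*Proof of Theorem 3.* On $\Omega$, the terms of (4) with $k>m$ sum in modulus to at most $(4e^2)^{-m}$, for each subsample. By Proposition 4, the statistic (1) equals
$$\lambda+\sum_{k=1}^m\mathcal U_k+\mathrm{Rem},\qquad|\mathrm{Rem}|\le(4e)^m(4e^2)^{-m}\le1/n.\tag{16}$$

The $\mathcal U_k$ are defined on the whole probability space, and we bound them without conditioning on $\Omega$. Variables $\Psi_k(Z_{i_1},\dots,Z_{i_k})$ indexed by different sets of distinct observations are orthogonal: integrate out an index that belongs to only one of the sets. So the $\mathcal U_k$ are orthogonal. By (6) and $\binom{2m}k\ge(2m/k)^k$,
$$\mathbb E|\mathcal U_k|^2=\binom{2m}k^{-1}n_0^{-k}\,\mathbb E|\Psi_k(Z_1,\dots,Z_k)|^2\le\frac{2ck\,\sigma^2}n\Big(\frac{2ck}{n\gamma^\tau}\Big)^{k-1}.$$
For $k\le m$ and large $c_0$, the last ratio is at most $1/2$. Therefore
$$\mathbb E|\mathcal U_1|^2\lesssim\frac{\sigma^2}n,\qquad\sum_{k=2}^m\mathbb E|\mathcal U_k|^2\lesssim\frac{\sigma^2}n\cdot\frac1{n\gamma^\tau}.\tag{17}$$
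Projection onto $\overline{\mathbb D}$ does not increase the distance to $\mu$. Combining (2), (16) and (17) proves the first bound.

If $\bar s\ge\tau/2$, then $\sigma=1$. Otherwise $\sigma/\sqrt n=\gamma^{\bar s}(n\gamma^\tau)^{-1/2}\le\gamma^{\bar s}$. For the stated $\gamma$ we also have $\gamma\lesssim n^{-1/2}$. This proves (8).

Now let $s+s'>\tau$. The bias is $o(n^{-1/2})$, and by (17) the terms with $k\ge2$ sum to $o_{\mathbb P}(n^{-1/2})$. Evaluating (14) at $k=1$ gives
$$\Psi_1(\Delta)=d^{-1}\operatorname{tr}(V^*\Delta_1U-V^*\Delta_0U\Lambda).$$
With subscripts denoting columns, this means
$$\Psi_1(\widetilde Z_i)=\frac1d\sum_l\overline{(WV)_l(x_i)}\,\big[(WU)_l(y_i)-(WU\Lambda)_l(x_i)\big].$$
Take $t,p,q$ as in (15), and note that $\tau-t\le s'\wedge1$. Proposition 2 and (11) give $WU\to F$ in $L^p$, $WV\to G$ in $L^q$, and $\Lambda\to\Lambda_0$. By Hölder's inequality, $\Psi_1(\widetilde Z_i)\to\psi(x_i,y_i)$ in $L^2(\rho)$.

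Since $\mathbb E[\psi\mid X]=0$ and fewer than $2m$ observations are discarded,
$$\sqrt n\,\mathcal U_1=n^{-1/2}\sum_{i=1}^n\psi(x_i,y_i)+o_{\mathbb P}(1).$$
Finally, $\mu$ lies in the open disc, so the projection is inactive with probability tending to one. ∎

## E Minimax Lower Bounds

Notation introduced in this appendix is local to it. Let $\mathcal X=\mathbb N_0^2$, with $k(x,x)=2^{-i}$ for $x=(i,j)$ and $k(x,x')=0$ for $x\ne x'$. Fix $\vartheta\in(0,1/2]$ with $2\vartheta^{(s\wedge s')/(2\tau)}\le1/100$. Put
$$\nu=\sqrt\vartheta/16,\qquad\mathbb D=\{|z+\nu|<\nu/2\}.$$

### E.1 A Family of Markov Chains

**States.** Consider a tree formed by a path $0,1,\dots,J$, rooted at $0$, and $N\ge0$ extra leaves attached to $J$. When $N>0$, we use parameters $\gamma,h>0$ such that
$$N\le\gamma^{-\beta},\quad N\gamma^\tau\le\vartheta^J,\quad Nh^2\le10^{-4},\quad h^2\vartheta^J\le\gamma^\tau,\quad Nh^2\vartheta^{Js/\tau}\le\gamma^s.\tag{18}$$
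Give path vertex $j$ weight $\vartheta^j$, and each extra leaf weight $\gamma^\tau$. The total weight lies in $[1,3]$. Let $p_v$ be the normalized weights. The states are the pairs $(v,\pm1)$, each of mass $p_v/2$.

The operator $L$ is multiplication by $k(x,x)\pi(x)$. Since $\tau\le1$, we can place the states in $\mathcal X$ so that $L$ has the same value
$$\ell_v\in\big[\tfrac12(p_v/2)^{1/\tau},\,(p_v/2)^{1/\tau}\big]$$
at both states over $v$. The map $S$ is onto, and (BK) holds with $c_{\mathcal H}=1$. Condition (KE) holds with $c_\tau=1$, because $\ell_v^\tau\le p_v/2$.

The path eigenvalues of $L$ decay geometrically. There are at most $2\gamma^{-\beta}$ leaf eigenvalues, each at most $\gamma$. So $O(t^{-\beta})$ eigenvalues exceed any $t>0$, and (SD) holds uniformly.

**Prescribed eigenvectors.** On the path, set
$$f_j=\vartheta^{js/(2\tau)}2^{-\min(j,J-j)},\qquad g_j=\vartheta^{js'/(2\tau)}2^{-\min(j,J-j)}.$$
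For signs $\omega\in\{\pm1\}^N$, set $f_l=\omega_lhf_J$ at leaf $l$. Set $g_l=f_l$ if $s=s'$, and $g_l=0$ otherwise.

Define a matrix $H$ as follows. For each vertex $v$ and each child $u$ of $v$,
$$H_{uv}=\frac{f_u}{f_v},\qquad H_{vu}=\frac{g_u}{g_v},\qquad H_{vv}=\mathbf 1_{v=0}-\sum_{u\text{ child of }v}\frac{f_ug_u}{f_vg_v}.$$
All other entries are zero. Substitution gives $Hf=f$ and $H^\top g=g$.

The two path off-diagonals, the leaf row and the leaf column each have norm at most $1/100$. The diagonal correction is at most $10^{-4}$. Thus, with $e_v$ the coordinate vectors,
$$\|H-e_0e_0^\top\|\le1/10.\tag{19}$$
This remains true after adding $t\,e_Je_J^\top$ with $0\le t\le1/25$. We allow this modification below.

**Transition law.** On an edge with child $u$ and parent $v$, set $r_{uv}=r_{vu}=p_u/8$. Set the other off-diagonal entries to zero, and choose $r_{vv}$ so that row $v$ sums to $p_v$. The children of $v$ have total mass at most $p_v$, so $r_{vv}\ge3p_v/4$. Hence $r$ is diagonally dominant and positive semidefinite. Define
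$$\rho\big((v,\epsilon),(v',\epsilon')\big)=\tfrac14\big[r_{vv'}-\nu\epsilon\epsilon'\sqrt{p_vp_{v'}}\,H_{vv'}\big].$$

We have $\nu\sqrt{p_vp_{v'}}|H_{vv'}|\le r_{vv'}/2$. On the diagonal and on path edges this follows from (19) and the choice of $\nu$. On leaf edges it follows from $h^2\vartheta^J\le\gamma^\tau$. So $\rho$ is a probability law with both marginals $\pi$, and it is symmetric when $s=s'$.

Since $\rho\ge r/8$, two such laws on the same tree satisfy
$$\chi^2(\rho'\|\rho)\le2\nu^2\sum_{r_{vv'}>0}\frac{p_vp_{v'}}{r_{vv'}}(H'_{vv'}-H_{vv'})^2.\tag{20}$$
By Pinsker's inequality, their $n$-fold products are at total variation distance at most $\sqrt{n\chi^2/2}$.

**Verification of (ST).** Both $A$ and $L$ preserve the functions that are even in $\epsilon$, and those that are odd. In the orthonormal basis $\mathbf 1_v/\sqrt{p_v}$, the even block of $A$ is $(r_{vv'}/\sqrt{p_vp_{v'}})\succeq0$. In the orthonormal basis $\epsilon\mathbf 1_v/\sqrt{p_v}$, the odd block is $-\nu H$.

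For any regularization $\gamma'$, the even block of $A_{\gamma'}$ is positive semidefinite. It has no spectrum in $\overline{\mathbb D}$, and its resolvent has norm at most $2/\nu$ there. For the odd block, (19) and $\ell_0\ge6^{-1/\tau}/2$ give a fixed $\gamma_0>0$ such that
$$\|Q_{\gamma'}^{1/2}HQ_{\gamma'}^{1/2}-e_0e_0^\top\|\le1/4\qquad(0\le\gamma'\le\gamma_0).$$
The resolvent of $e_0e_0^\top$ has norm $2$ on $|z-1|=1/2$. A Neumann series and continuity of the Riesz projector give (ST) with $K=4/\nu$ and $d=1$.

**Verification of (ER).** We have $P=f\otimes g/\langle g,f\rangle$ and $\langle g,f\rangle\ge1$. By (18),
$$\|f\|^2\le\|f\|_s^2\lesssim\sum_{j=0}^J4^{-\min(j,J-j)}+Nh^2f_J^2\gamma^{-s}\lesssim1.$$
Likewise $\|g\|\le\|g\|_{s'}\lesssim1$. So all these laws lie in one class $\mathcal P$. For the modified matrices, (ER) is checked in the next subsection.

### E.2 Eigenvalues

Take $N=0$, $0<\eta\le1/100$ and $q_j=f_jg_j$. Then $q_0=1$, $q_{j+1}\le q_j/2$ and $q_J=\vartheta^{J\bar s/\tau}$. Define
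$$y_0=1,\qquad y_{j+1}=y_j+\eta\frac{q_J}{q_{j+1}}\sum_{i\le j}q_iy_i\quad(j<J),\qquad t=\frac\eta{y_J}\sum_{i\le J}q_iy_i.$$
Since $\sum_iq_i\le2$ and $\sum_iq_J/q_i\le2$, induction gives $1\le y_j\le1+8\eta\le2$. Hence $t\le4\eta$.

Let $H'=H+t\,e_Je_J^\top$ and $f'_j=y_jf_j$. Omitting terms with indices outside $\{0,\dots,J\}$,
$$g_j\big((H'-I)f'\big)_j=q_{j+1}(y_{j+1}-y_j)-q_j(y_j-y_{j-1})+t\,q_Jy_J\mathbf 1_{j=J}=\eta q_J\,q_jy_j.$$
Thus $H'f'=(1+\eta q_J)f'$. Exchanging $f$ and $g$ shows that $(y_jg_j)_j$ is the left eigenvector. Since $1\le y_j\le2$, (ER) persists after enlarging $M$ by a fixed factor.

The targets for $H$ and $H'$ differ by $\nu\eta\vartheta^{J\bar s/\tau}$, and (20) gives $\chi^2\le\eta^2\vartheta^J$. We make two choices:

- $J=0$ and $\eta=n^{-1/2}/100$, giving a separation of order $n^{-1/2}$;
- $\eta=1/100$ and $J$ minimal with $\vartheta^J\le1/n$, giving a separation of order $n^{-\bar s/\tau}$.

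In both cases $n\chi^2\le10^{-4}$. Le Cam's two-point inequality [17] bounds the maximal risk below by half the separation times $1-\mathrm{TV}$. This proves the first bound of Theorem 4.

For Remark 1, note that both blocks of $A$ are tridiagonal here, with entries bounded by one. Adjacent values of $\ell_j$ have ratio at most $2\vartheta^{-1/\tau}$. So $\|L^{-1/2}AL^{1/2}\|$ is bounded independently of $n$, which is (12) with $\alpha=1$.

### E.3 Eigenspaces

Let $\gamma=\kappa n^{-1/(s+\beta_s)}$ for a small constant $\kappa>0$, and let $N=\lfloor\gamma^{-\beta}\rfloor$. If $s\ge\tau$, take $J=0$. Otherwise let $J$ be the largest integer with $\vartheta^J\ge\gamma^{\tau-\beta}$. Put $h^2=\gamma^{s+\beta}/f_J^2$. In both cases
$$Nh^2\le\gamma^{\beta s/\tau},\qquad h^2\vartheta^J\asymp\gamma^{s+\beta_s}=o(\gamma^\tau),$$
so (18) holds for large $n$.

The law $\pi$ does not depend on $\omega$. Flipping one sign $\omega_l$ changes only $H_{lJ}$ and possibly $H_{Jl}$, each by $2h$. By (20), $\chi^2\le h^2\vartheta^J$. For small $\kappa$, the laws of the sample under neighbouring sign vectors are therefore at total variation distance at most $1/2$. Assouad's lemma [17] then says that every estimator $\widetilde\omega$ has expected Hamming error at least $N/4$ for some $\omega$.

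The vectors $f^\omega$ have a common norm, at most $2$, and positive mutual inner products. Hence the lines $\mathcal F_\omega$ that they span satisfy
$$\sin^2\Theta(\mathcal F_\omega,\mathcal F_{\omega'})\ge\frac{\|f^\omega-f^{\omega'}\|^2}{2\|f^\omega\|^2}\ge\tfrac12\gamma^{s+\beta}\operatorname{Ham}(\omega,\omega').$$
Given $\widetilde{\mathcal F}$, let $\mathcal F_{\widetilde\omega}$ be a nearest such line. The triangle inequality gives $\sin\Theta(\mathcal F_{\widetilde\omega},\mathcal F_\omega)\le2\sin\Theta(\widetilde{\mathcal F},\mathcal F_\omega)$. Therefore
$$\max_\omega\mathbb E\sin^2\Theta(\widetilde{\mathcal F},\mathcal F_\omega)\ge\frac{N\gamma^{s+\beta}}{32}\asymp n^{-\frac s{s+\beta_s}}.$$
This proves the second bound of Theorem 4. ∎
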